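# BEYOND THE PATH: SHARP RATES FOR CONTEXT-DEPENDENT FEASIBILITY CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pretrain-then-calibrate enforces a chance constraint by moving a pretrained decision rule toward a safe reference. Its main theorem compares the result with the best *constant* adjustment that meets a *tightened* constraint. We prove a guarantee against the best *context-dependent* adjustment in an arbitrary class, at the *original* violation level $\alpha$, with finite-sample feasibility and no condition on the distribution near the constraint boundary. With $n$ validation samples and Lipschitz costs, the excess cost is controlled by a Rademacher average on about $n\alpha$ points with uniformly distributed thresholds. For classes whose fat-shattering dimension grows as $t^{-q}$ with $q>1$, this gives the rate $(n\alpha)^{-1/(q+1)}$, with no logarithmic factor. A lower bound matches it up to a constant, including the dependence on both confidence levels. For pseudo-dimension $d$, we obtain the optimal rate $\sqrt{d/(n\alpha)}$ up to an additive iterated logarithm. The main tool is a leave-one-out predictor for a binary relaxation of the problem, which a maximum principle turns into a valid decision rule.

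## 1 INTRODUCTION

Safe contextual optimization seeks a low-cost map from contexts to decisions that violates an uncertain constraint with probability at most $\alpha$. The pretrain-then-calibrate framework (Anonymous, 2026; henceforth PTC) interpolates between a heuristic rule and a safe reference, then selects the interpolation weight on validation data. Its Theorem 2 certifies feasibility and bounds the cost against those grid points whose violation probability is below $\alpha$ by a statistical margin.

A common weight can be wasteful, since some contexts need much more protection than others. PTC reports empirical gains from a context-dependent weight and lists such paths as future work. The obstacle is that the violation indicator is discontinuous in the weight. For a class with entropy $t^{-q}$, the covering argument of PTC's Theorem 3 gives excess cost $n^{-1/(q+2)}$ under boundary-mass and value-stability assumptions. For pseudo-dimension $d$, relative uniform-convergence bounds lead to $\sqrt{d\log(1/\alpha)/(n\alpha)}$.

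**Main Idea and Contributions.** We treat "is the weight at least $t$?" as a separate binary question at each level $t$. A shifting argument gives a sharp leave-one-out bound for these questions. Their answers define a decision only if they are monotone in $t$. We generate the answers from a potential and show, by a maximum principle, that monotonicity then holds automatically. The results are as follows.

- Theorem 1 strengthens PTC's Theorem 2 in its own setting and serves as our final certification step.
- Theorem 2, the main result, competes with any class of context-dependent weights without tightening the comparator's constraint.
- Theorem 3 and Corollary 1 give matching lower bounds. For a Hilbert-space ball, for example, the minimax excess cost at fixed confidence is $\Theta((n\alpha)^{-1/3})$, whereas single-scale covering gives the exponent $1/4$.

Our rules are randomized, which Theorem 3 shows to be necessary. The contextual calibrator is a statistical construction and takes exponential time. Appendix A discusses earlier work and the sources of our techniques.

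## 2 METHODOLOGY

For a rule $w:\mathcal X\to\Omega$, write

$$C(w):=\mathbb E[c(w(x),z)],\qquad V(w):=\mathbb P\{g(w(x),z)>0\}.$$

The goal is to minimize $C$ subject to $V\le\alpha$. We observe $n$ i.i.d. validation pairs and set $N:=\lceil n\alpha\rceil$. Throughout, $\alpha,\delta\in(0,1)$, $\beta\in(0,1/2)$, and $K$ is a universal constant that may change between occurrences.

**Pretraining and interpolation path.** All statements are conditional on the pretrained rule $w^{\rm pre}$. Given a safe reference $w_0$, the path is $w^\lambda:=(1-\lambda)w^{\rm pre}+\lambda w_0$ for $\lambda\in[0,1]$.

**Context-dependent safety parameters.** We identify $f:\mathcal X\to[0,1]$ with the rule $x\mapsto w^{f(x)}(x)$. For a class $\mathcal F$ of such functions, the benchmark is

$$C^*_{\mathcal F}:=\inf\{C(f):f\in\mathcal F,\ V(f)\le\alpha\}.$$

Suprema over $\mathcal F$ are assumed measurable, as holds for countable classes. A randomized rule draws $\lambda$ after seeing $x$, and $C$ and $V$ average over this draw.

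### 2.1 Two Calibrators

**Mixture calibration (M).** Take $p$ candidate rules, the last being $w_0$. Put $\kappa=1$ if their satisfaction events are nested and $\kappa=p$ otherwise. Extend $C$, $V$ and their validation averages $\widehat C,\widehat V$ linearly to distributions $\pi$ on $[p]$. Set

$$\bar\alpha:=\min\{2\alpha,1/2\},\qquad M:=\sqrt{\bar\alpha\log(\kappa/\beta)/n}.$$

If $M\ge\alpha$, return $w_0$. Otherwise return

$$\widehat\pi\in\operatorname{argmin}\{\widehat C(\pi):\widehat V(\pi)\le\alpha-M\}.$$

Randomized candidates are covered by appending an independent random seed to each context.

**Contextual calibration (X).** Rescale the cost to be 1-Lipschitz in $\lambda$ (Assumption 2). A *profile* is a vector $1\ge\phi_1\ge\dots\ge\phi_N\ge0$. It specifies a random $\lambda\in\{0,1/N,\dots,1\}$ through $\mathbb P(\lambda\ge t/N)=\phi_t$. Writing $[\cdot]_0^1$ for truncation to $[0,1]$, we round $f$ to the profile

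$$\phi^f_t(x):=[Nf(x)-t+2]_0^1 .$$

Then $\phi_1^f=1$, and the resulting $\lambda$ lies in $[f(x),f(x)+2/N]$.

*Labels.* Let $a:=1/\lceil3/\alpha\rceil\in[\alpha/4,\alpha/3]$ and fix a multiplier $\theta\in[0,1]$. For an observation $(x,z)$, let $T$ be the first $t\in[N]$ at which $w^{t/N}$ is safe, and put

$$p_t:=1/N-c(w^{t/N}(x),z)+c(w^{(t-1)/N}(x),z)\in[0,2/N].$$

Draw a label $y$ from the following alternatives:

- $y=0$ with probability $1/2$;
- $y=t$ with probability $ap_t/2$, for each $t\in[N]$;
- $y=T$ with probability $a\theta/(2\alpha)$;
- $y=1$ with the remaining probability.

The middle two alternatives have total probability at most $a+1/6\le1/2$. For $\phi\in[0,1]^N$, define

$$\ell(\phi,0):=\frac aN\sum_{t=1}^N\phi_t,\qquad \ell(\phi,t):=1-\phi_t\quad(t\in[N]).$$

*Prediction.* Fix contexts $x_1,\dots,x_r$. For $y\in\{0,\dots,N\}^r$, let $y^{i\to t}$ be $y$ with coordinate $i$ replaced by $t$. Put

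$$\rho(y):=\inf_{f\in\mathcal F}\sum_{i=1}^r\ell(\phi^f(x_i),y_i),\qquad \sigma(s):=\Big[\tfrac12+\tfrac12(N+1)^rs\Big]_0^1 .$$

Define a potential $\psi$ and predictions $\widehat\phi^{\,i}$ by the system

$$\widehat\phi^{\,i}_t(y)=\sigma\big(\psi(y^{i\to t})-\psi(y^{i\to0})\big),\qquad \psi(y)=\sum_{i=1}^r\ell(\widehat\phi^{\,i}(y),y_i)-\rho(y).\tag{1}$$

The prediction $\widehat\phi^{\,i}$ does not use $y_i$. Lemma 3 shows that (1) has a unique solution and that its predictions are profiles.

Given $2m$ labeled observations, let $\phi^{(j)}(x)$ be the prediction at position $j$ for the contexts $(x_1,\dots,x_{j-1},x)$ and labels $y_1,\dots,y_{j-1}$. The learned rule is

$$h_\theta:=\frac1m\sum_{j=m+1}^{2m}\phi^{(j)} .$$

---

**Algorithm 1** Contextual Calibration

**Input:** validation data, $\mathcal F,\alpha,\beta$. Set $m=\lfloor n/7\rfloor$ and $J=\lceil\log_2(2N)\rceil$. If $m=0$, return $w_0$.

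**Step 1:** Form two groups of $3m$ observations and a final block of $m$. When queried at $\theta$, a group learns $h_\theta$ from its first $2m$ observations, using its own randomness. It votes *high* if the violation frequency of $h_\theta$ on its other $m$ observations exceeds $\alpha$, and *low* otherwise.

**Step 2:** Start from $[\theta_-,\theta_+]=[0,1]$ and $h_-=h_+=w_0$. Up to $J$ times, query both groups at the midpoint $\theta$. If a group votes high, replace $(\theta_-,h_-)$ by $\theta$ and that group's rule. If a group votes low, replace $(\theta_+,h_+)$ likewise. Stop if the votes differ.

**Step 3:** Apply M to $(h_-,h_+,w_0)$ on the final block, with $\kappa=3$.

**Output:** the resulting rule $\widehat w$.

---

**Rationale of the calibrators.** The labels encode the Lagrangian $C+\theta V/\alpha$. In (1), all positive labels play the same role except through $\rho$, and this symmetry forces monotone predictions. In Step 2, each group is queried only along a search path that the other group would follow alone. This limits the effect of adaptivity to a union bound over $J$ points.

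## 3 THEORETICAL GUARANTEES FOR CONTEXTUAL CALIBRATION

### 3.1 Behavior of the Path and Complexity of the Class

**Assumption 1 (Convexity and safe reference).** *The set $\Omega$ and every $g(\cdot,z)$ are convex, and $g(w_0(x),z)\le0$ almost surely.*

Under this assumption, safety at $\lambda$ implies safety at every larger $\lambda$ (PTC, Lemma 1).

**Assumption 2 (Cost regularity).** *The map $\lambda\mapsto c(w^\lambda(x),z)$ is $L$-Lipschitz for a known $L>0$, and $c(w_0(x),z)$ is integrable.*

This is the only assumption we add to PTC's Theorem 2. It follows from PTC's Assumption 4 when $w^{\rm pre}-w_0$ is bounded.

Let $X_i$ be independent contexts, $U_i$ independent uniform variables on $[0,1]$, and $\epsilon_i$ independent random signs. Our complexity measure is

$$\mathfrak D_N(\mathcal F):=\frac1N\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^N\epsilon_i\mathbf 1\{U_i\le f(X_i)\}.$$

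It involves neither $g$ nor the conditional law of $z$.

The *pseudo-dimension* of $\mathcal F$ is the VC dimension of its subgraphs. Points $x_1,\dots,x_d$ are *$t$-shattered* if there are numbers $r_i$ such that, for each $s\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies $s_i(f(x_i)-r_i)\ge t$ for all $i$. Let $\operatorname{fat}_t$ be the largest such $d$. Define $\operatorname{fat}^-_t$ in the same way, also requiring $f(x_i)\le1/2$, so that the shattering takes place away from the reference.

**Proposition 1 (Complexity bounds).** *If $\mathcal F$ has pseudo-dimension $d\ge1$, then $\mathfrak D_N\le K\sqrt{d/N}$. If $\operatorname{fat}_t\le At^{-q}$ for all $t>0$, where $q>0$ and $1\le A\le N$, then*

$$\mathfrak D_N\le K_q\begin{cases}\sqrt{A/N},&q<1,\\ \sqrt{A/N}\,\log(eN/A),&q=1,\\ (A/N)^{1/(q+1)},&q>1.\end{cases}$$

### 3.2 Theoretical Guarantees

**Theorem 1 (Feasibility and optimality over mixtures).** *Calibrator M satisfies:*

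*(i) Feasibility. $\mathbb P(V(\widehat\pi)\le\alpha)\ge1-\beta$.*

*(ii) Optimality. Suppose $|c|\le B_c$ and $\eta:=M+\sqrt{\bar\alpha\log(2/\delta)/n}\le\alpha$. With probability at least $1-\delta$,*

$$C(\widehat\pi)\le\min_{\pi:V(\pi)\le\alpha-\eta}C(\pi)+2B_c\sqrt{2\log(4p/\delta)/n}.$$

Compared with PTC's Theorem 2, there is no Gaussian-approximation error, the comparator includes mixtures, and the margin is multiplied by at most $\min\{1,2\sqrt\alpha\}$. The next theorem removes both the margin and the restriction to constant weights.

**Theorem 2 (Feasibility and contextual optimality).** *Under Assumptions 1 and 2, for every class $\mathcal F$ and every distribution, calibrator X satisfies:*

*(i) Feasibility. $\mathbb P(V(\widehat w)\le\alpha)\ge1-\beta$.*

*(ii) Contextual optimality. With probability at least $1-\delta$,*

$$C(\widehat w)\le C^*_{\mathcal F}+KL\left(\mathfrak D_N(\mathcal F)+\sqrt{\frac{\log(1/(\beta\delta))+\log\log(eN)}{N}}\right).$$

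The true safety thresholds may have atoms or lie arbitrarily close to the graphs of functions in $\mathcal F$. The bound nevertheless involves only uniformly distributed thresholds.

### 3.3 Sharpness

Let $\mathcal E(\mathcal F)$ be the infimum of the numbers $\varepsilon$ with the following property. For each specification of $(g,c,w^{\rm pre},w_0)$, some procedure using $n$ samples has

$$\mathbb P(V\le\alpha)\ge1-\beta,\qquad \mathbb P(C\le C^*_{\mathcal F}+\varepsilon)\ge1-\delta$$

for all distributions satisfying Assumptions 1 and 2 with $L=1$. The procedure may return any randomized rule.

**Theorem 3 (Lower bound).** *Let $\alpha\le1/4$ and $\beta,\delta\le1/6$, and suppose $f(x)\le1/2$ for some $f\in\mathcal F$ and $x\in\mathcal X$. Then*

$$K\,\mathcal E(\mathcal F)\ge\sup_{t>0}\min\left\{t,\sqrt{\frac{t\operatorname{fat}^-_t}{N}}\right\}+\min\left\{1,\sqrt{\frac{\log(1/(\beta\delta))}{N}}\right\}.$$

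*If only deterministic rules may be returned, the corresponding value is at least $1/2$ for every $n$.*

**Corollary 1 (Minimax rates).** *Assume the conditions of Theorem 3. Write $H:=\log(1/(\beta\delta))$ and fix $A\ge1$.*

*(a) Suppose $q>1$, $\operatorname{fat}_t\le At^{-q}$ for all $t$, and $\operatorname{fat}_t^-\ge t^{-q}/A$ for $t\le1/A$. Then*

$$\mathcal E(\mathcal F)\asymp\min\big\{1,\ N^{-1/(q+1)}+\sqrt{H/N}\big\}.$$

*(b) Suppose $\mathcal F$ has pseudo-dimension $d\ge1$, $\operatorname{fat}^-_{1/8}\ge d/A$, and $d+H\ge\log\log(eN)$. Then*

$$\mathcal E(\mathcal F)\asymp\min\big\{1,\sqrt{(d+H)/N}\big\}.$$

*The implied constants depend only on $A$ and $q$.*

Part (a) covers Hölder balls of smoothness $s<d_x$ on $[0,1]^{d_x}$, with $q=d_x/s$. With $q=2$, it covers the functions $(1+\langle\vartheta,x\rangle)/4$, where $\vartheta$ and $x$ range over the unit ball of an infinite-dimensional Hilbert space. Part (b) covers logistic weights with $d$ linearly independent features, the family used in PTC's Appendix D.7.

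**Choosing a calibrator.** M is a small linear program and can directly replace PTC's high-confidence calibrators. X determines what context dependence must cost statistically and provides a benchmark for faster methods.

## 4 CONCLUSION

Calibration can compete with an arbitrary class of context-dependent safety parameters at the original violation level. The resulting rates are optimal up to constants in the settings of Corollary 1. We leave open efficient computation, removal of the additive $\log\log(eN)$ term, and the logarithmic gap at $q=1$.

## A ADDITIONAL RELATED WORK

**Calibration.** Exact certification of one point on a nested path is classical (Wilks, 1941; Bates et al., 2021). Lam & Qian (2019) introduced the Gaussian validators used by PTC. Our Theorem 1 is a short consequence of the martingale and concave boundary of Reeve (2024). Joshi et al. (2026) calibrate a context-dependent switch to a fallback policy, with expected-risk control and near-optimality under regularity conditions on a fitted score.

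**Constrained learning and discontinuous losses.** Alamo et al. (2009) treat chance constraints through VC bounds, and Rigollet & Tong (2011) through convex surrogates. Mixing Lagrangian solutions is standard; see Agarwal et al. (2018). The exponent $1/(q+1)$ is familiar from boundary estimation under regular designs (Mammen & Tsybakov, 1995). Han et al. (2020) exploit one-sided continuity to obtain $O(\sqrt T\log T)$ regret against univariate Lipschitz bidding policies. To our knowledge, theirs is the closest precedent for improving on single-scale covering without a density assumption.

**Leave-one-out prediction.** We build on one-inclusion graphs (Haussler et al., 1994), shifting (Haussler, 1995), and agnostic orientations described by dual variables (Asilis et al., 2024). The form of Lemma 2 is inspired by the edge-isoperimetric approach of Mathiasen et al. (2026) to binary classification. The two-martingale conversion in Lemma 4 follows Aden-Ali et al. (2023) and Dughmi et al. (2025). The steps we believe to be new are the weighted shift that produces uniform thresholds, the monotonicity argument, and the two-group multiplier search.

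## B PROOFS IN SECTION 3

We write $\operatorname{kl}$ for Bernoulli relative entropy and use the standard bound

$$\operatorname{kl}(u\|v)\ge(u-v)^2\big/\min\{1/2,\,2\max(u,v)\}.\tag{2}$$

### B.1 Mixture Calibration

**Lemma 1 (Chernoff bound for all mixtures).** *Put $R=1-V$ and $\widehat R=1-\widehat V$. For $0<r<s<1$,*

$$\mathbb P\{\exists\pi:R(\pi)\le r,\ \widehat R(\pi)\ge s\}\le\kappa e^{-n\operatorname{kl}(s\|r)}.$$

*Proof.* Let $u=(s-r)/(1-s)$. For candidates with $R_j>0$, the variables

$$(1+u)^{-n}(1+u/R_j)^{n\widehat R_j}$$

have mean one. For nested events they form a martingale as the events shrink, because each count is a binomial thinning of the preceding one. Doob's inequality in that case, and a union bound otherwise, shows that all of them are below $e^{n\operatorname{kl}(s\|r)}$ outside an event of the stated probability. Then

$$\widehat R_j<\Gamma(R_j),\qquad \Gamma(t):=\frac{\operatorname{kl}(s\|r)+\log(1+u)}{\log(1+u/t)}.$$

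If $R_j=0$, then $\widehat R_j=0=:\Gamma(0)$ almost surely. Substitution gives $\Gamma(r)=s$. The identity

$$\frac1{\log(1+u/t)}=\frac1u\int_0^1t^{1-v}(t+u)^v\,dv$$

shows that $\Gamma$ is increasing and concave. Hence $\widehat R(\pi)\ge s$ implies $s<\Gamma(R(\pi))$, and so $R(\pi)>r$. ∎

*Proof of Theorem 1.* Part (i) is immediate if $M\ge\alpha$. Otherwise apply Lemma 1 and (2) with $r=1-\alpha$ and $s=r+M$.

For (ii), fix an optimal comparator $\pi^*$. Hoeffding's relative-entropy bound for $[0,1]$-valued variables and (2) give $\mathbb P(\widehat V(\pi^*)>\alpha-M)\le\delta/2$. Hoeffding's inequality and a union bound give

$$\max_j|\widehat C_j-C_j|\le B_c\sqrt{2\log(4p/\delta)/n}$$

except with probability $\delta/2$. Outside these two events, $\widehat C(\widehat\pi)\le\widehat C(\pi^*)$ yields the claim. ∎

### B.2 The Monotone Leave-One-Out Predictor

Fix $x_1,\dots,x_r$ and put $Q=N/a$, an integer at least $N$. Let $|y|$ count the nonzero coordinates of $y$. Define

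$$W(y):=Q^{r-|y|},\qquad \operatorname{Rad}(y):=\mathbb E_\epsilon\sup_f\sum_{i:y_i\ne0}\epsilon_i\phi^f_{y_i}(x_i),\qquad \mathcal R_r:=2\,\mathbb E_Y\operatorname{Rad}(Y).$$

Here the $Y_i$ are independent, equal each $t\in[N]$ with probability $1/Q$, and are zero otherwise. By Jensen's inequality, adding terms cannot decrease a Rademacher average.

**Lemma 2 (Edge inequality).** *For every $S\subseteq\{0,\dots,N\}^r$,*

$$e(S):=\sum_{y\in S}W(y)\,\#\{i:y_i\ne0,\ y^{i\to0}\in S\}\le\sum_{y\in S}W(y)\big(\rho(y)+\mathcal R_r\big).$$

*Proof.* Assume $S\ne\varnothing$. Replace the symbol $0$ by $Q$ copies $0_1,\dots,0_Q$, and let $S_0$ be the set of all lifts of elements of $S$. Each $y$ has $W(y)$ lifts, so weighted sums over $S$ become ordinary sums over $S_0$. In particular $e(S)=\sum_ie_i(S_0)$, where

$$e_i(S'):=\#\{y\in S':y_i\in[N],\ y^{i\to0_1}\in S'\}.$$

*Step 1: shifting.* A fiber in direction $i$ is the set of symbols occurring at coordinate $i$ when all other coordinates are fixed. For a fiber $F$ containing all zero symbols or none, put

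$$F'=\begin{cases}F,&\text{if }F\text{ contains the zeros},\\ \{0_1,\dots,0_{|F|}\},&\text{otherwise}.\end{cases}$$

Checking whether both, one or neither of two fibers contain the zeros gives

$$|F'|=|F|,\qquad |F'\cap G'|\ge|F\cap G|.\tag{3}$$

In particular, $F\subseteq G$ implies $F'\subseteq G'$.

Obtain $S_i$ from $S_{i-1}$ by applying this map to all fibers in direction $i$. This is well defined: the slices $\{y_i=0_k\}$ initially coincide, and earlier shifts act identically on them.

By (3), earlier shifts do not decrease $e_i$. After shift $i$, exactly $e_i(S_{i-1})$ elements have a nonzero $i$th coordinate, and later shifts preserve this number. Therefore

$$e(S)\le\sum_{y\in S_r}|y|.\tag{4}$$

*Step 2: the benchmark decreases.* Define

$$\rho_i(y):=\mathbb E_\epsilon\inf_f\Big\{\sum_{j\le i:\,y_j\in[N]}\big(1+2\epsilon_j\phi^f_{y_j}(x_j)\big)+\sum_{j>i}\ell(\phi^f(x_j),y_j)\Big\}.$$

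Then $\rho_0=\rho$ and $\rho_r(y)=|y|-2\operatorname{Rad}(y)$. We claim that $\sum_{S_i}\rho_i\le\sum_{S_{i-1}}\rho_{i-1}$.

Fix a fiber in direction $i$ and the signs $\epsilon_j$ for $j<i$. Let $G(f)$ collect the terms from the other coordinates, and set $I(v):=\inf_f\{G(f)+v(f)\}$. The functional $I$ is monotone and concave, and $I(v+1)=I(v)+1$.

If the fiber has no zeros, the shift removes a nonnegative loss, so the claim holds on that fiber. Otherwise let $E\subseteq[N]$ be its nonzero symbols, and put $v_t(f)=\phi^f_t(x_i)$. Monotonicity and concavity give

$$Q\,I\Big(Q^{-1}\sum_{t=1}^Nv_t\Big)\ge(Q-|E|)I(0)+\sum_{t\in E}I(v_t).$$

A second use of concavity gives

$$I(v_t)+I(1-v_t)=1+2\,\mathbb E I(\epsilon_iv_t)\ge I(0)+\mathbb EI(1+2\epsilon_iv_t).$$

Combining the two,

$$Q\,I\Big(Q^{-1}\sum_tv_t\Big)+\sum_{t\in E}I(1-v_t)\ge Q\,I(0)+\sum_{t\in E}\mathbb EI(1+2\epsilon_iv_t).$$

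The two sides are the contributions of the fiber before and after the shift, which proves the claim. With (4), it yields

$$e(S)\le\sum_{S_0}\rho+2\sum_{S_r}\operatorname{Rad}.\tag{5}$$

*Step 3: comparison with independent labels.* After shift $i$, every slice $\{y_i=t\}$ with $t\in[N]$ is contained in every zero slice. Later shifts preserve these inclusions. Thus, for $y$ uniform on $S_r$, we have $\mathbb P(y_i=t\mid y_{-i})\le1/Q$, and hence $\mathbb P(y_i=t\mid y_{<i})\le1/Q$.

We can therefore generate $y$ sequentially from $Y$. When $Y_i=t\in[N]$, keep it with probability $Q\,\mathbb P(y_i=t\mid y_{<i})$. In all other cases, use a zero symbol with the appropriate conditional law. Every nonzero $y_i$ then equals $Y_i$, so $2\,\mathbb E\operatorname{Rad}(y)\le\mathcal R_r$. Insert this in (5) and use $|S_r|=|S_0|$. ∎

**Lemma 3 (Monotone prediction).** *System (1) has a unique solution. Its predictions are profiles and are equivariant under permutations of the observations. For every $y$,*

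$$\sum_{i=1}^r\ell(\widehat\phi^{\,i}(y),y_i)\le\rho(y)+\mathcal R_r+1.$$

*Proof.* Join $y^{i\to0}$ to $y^{i\to t}$ for all $y$, $i$ and $t\in[N]$. For neighbors $y,y'$, put $\omega(y,y')=1/Q$ if $|y'|>|y|$, and $\omega(y,y')=1$ otherwise. Since $1-\sigma(s)=\sigma(-s)$, system (1) reads

$$\psi(y)+\rho(y)=\sum_{y'\sim y}\omega(y,y')\,\sigma\big(\psi(y')-\psi(y)\big).\tag{6}$$

*Existence and uniqueness.* The right side is bounded and continuous in $\psi$, so Brouwer's theorem gives a solution. Let $\psi,\psi'$ solve (6) for $\rho,\rho'$. At a maximizer of $\psi-\psi'$, the right side for $\psi$ is at most that for $\psi'$. Hence $\max(\psi-\psi')\le\max(\rho'-\rho)$. This proves uniqueness and continuous dependence on $\rho$, and therefore equivariance and measurability.

*Monotonicity.* Fix $i$ and $1\le s<t\le N$. Let $\tau$ exchange the symbols $s$ and $t$ in coordinate $i$. It preserves the graph and $\omega$. Because each $\phi^f$ is a profile, $\rho(y)\ge\rho(\tau y)$ whenever $y_i=t$.

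Suppose that

$$\Delta:=\max_{y:y_i=t}\{\psi(y)-\psi(\tau y)\}>0,$$

and let $y$ attain the maximum. Each neighbor $y'$ has either $y'_i=t$, or $y'_i=0$ and $\tau y'=y'$. In both cases $\psi(y')-\psi(\tau y')\le\Delta$, so

$$\psi(y')-\psi(y)\le\psi(\tau y')-\psi(\tau y).$$

Comparing (6) at $y$ and $\tau y$ gives $\Delta\le\rho(\tau y)-\rho(y)\le0$, a contradiction. Thus $\psi(y^{i\to t})\le\psi(y^{i\to s})$, and so $\widehat\phi_t^{\,i}\le\widehat\phi_s^{\,i}$.

*Loss bound.* List the vertices in decreasing order of $\psi$. Let $S$ consist of those before the first gap of size at least $(N+1)^{-r}$, or of all vertices if there is no such gap. Then $\max\psi\le\min_S\psi+1$.

Multiply (6) by $W(y)$ and sum over $S$. Edges leaving $S$ contribute zero. The quantity $W(y)\omega(y,y')$ is symmetric and $\sigma(s)+\sigma(-s)=1$, so the internal edges contribute exactly $e(S)$. Lemma 2 gives $\min_S\psi\le\mathcal R_r$. Hence $\psi\le\mathcal R_r+1$ everywhere, which is the claimed bound. ∎

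### B.3 Contextual Calibration

Normalize $L=1$. Any two rules on the path, including context-dependent and randomized ones, then differ in cost by at most one. Let $\Lambda=\log(20J/\delta)$. In proving Theorem 2(ii), we may assume that $C^*_{\mathcal F}<\infty$ and that the claimed error is below one. For a large enough constant in the theorem, this ensures $am\asymp N$ and $am\ge4\Lambda$.

Write $\mathsf c(h):=C(h)-C^*_{\mathcal F}$ and $\mathsf v(h):=V(h)/\alpha-1$.

**Lemma 4 (Lagrangian guarantee).** *For each fixed $\theta\in[0,1]$, with probability at least $1-4e^{-\Lambda}$,*

$$\mathsf c(h_\theta)+\theta\,\mathsf v(h_\theta)\le\zeta:=K\big(\mathfrak D_N+\sqrt{\Lambda/N}\big).\tag{7}$$

*Proof.* Let $\mathsf L(\phi):=\mathbb E\,\ell(\phi(x),y)$. A profile-valued rule has cost

$$C(\phi)=C(w^{\rm pre})+\mathbb E\sum_t(1/N-p_t)\phi_t(x).$$

The label distribution therefore gives

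$$\mathsf L(\phi)\ge\frac a2\Big(C(\phi)+\frac\theta\alpha V(\phi)+c_0\Big),\qquad c_0:=\mathbb E\sum_tp_t-C(w^{\rm pre}),\tag{8}$$

with equality if $\phi_1\equiv1$.

Fix a feasible $f\in\mathcal F$ with $\mathsf c(f)\le1/N$. Nesting and Lipschitz continuity give $V(\phi^f)\le\alpha$ and $\mathsf c(\phi^f)\le3/N$. Also $\mathsf L(\phi^f)\le\frac a2(1+2+1)=2a$.

*Concentration.* Let $\xi_j\in[0,1]$ be adapted, with conditional means $\mu_j$, and let $s\in(0,1]$. Each of the inequalities

$$(1-s)\sum\mu_j\le\sum\xi_j+\Lambda/s,\qquad \sum\xi_j\le(1+s)\sum\mu_j+\Lambda/s\tag{9}$$

fails with probability at most $e^{-\Lambda}$. This follows from Markov's inequality and $\mathbb E[e^{u\xi_j}\mid\text{past}]\le\exp((e^u-1)\mu_j)$ with $u=\pm s$.

Take $s=\sqrt{\Lambda/(am)}\le1/2$ and $\xi_j=\ell(\phi^{(j)}(x_j),y_j)$ for $m<j\le2m$. In forward time, the conditional means sum to $m\mathsf L(h_\theta)$.

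For reverse time, let $\mathcal G_j$ record the first $j$ labeled observations as a multiset, and the later ones in order. By equivariance, $\xi_j$ is $\mathcal G_{j-1}$-measurable. Exchangeability and Lemma 3 give

$$\mathbb E[\xi_j\mid\mathcal G_j]\le\frac1j\Big(\sum_{i\le j}\ell(\phi^f(x_i),y_i)+\mathcal R_{2m}+1\Big),$$

where we used $\mathcal R_j\le\mathcal R_{2m}$. Since $\sum_{j=m+1}^{2m}1/j\le1$, summing over $j$ gives the independent losses of $\phi^f$ weights in $[0,1]$ with total $m$.

Apply (9) in forward time, in reverse time, and to these weighted losses. With probability at least $1-3e^{-\Lambda}$,

$$(1-s)m\mathsf L(h_\theta)\le(1+s)^2m\mathsf L(\phi^f)+(1+s)(\mathcal R_{2m}+1)+4\Lambda/s.$$

Changing one context changes $\mathcal R_{2m}$ by at most $2a$. McDiarmid's inequality gives $\mathcal R_{2m}\le\mathbb E\mathcal R_{2m}+2a\sqrt{m\Lambda}$ except with probability $e^{-\Lambda}$. Consequently,

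$$\mathsf L(h_\theta)-\mathsf L(\phi^f)\le K\big(\mathbb E\mathcal R_{2m}/m+\sqrt{a\Lambda/m}\big).\tag{10}$$

*Complexity.* For every member $f'$ of $\mathcal F$ and $t\ge2$, the value $\phi_t^{f'}(x)$ is the average of $\mathbf 1\{u\le f'(x)\}$ over $u\in[(t-2)/N,(t-1)/N]$. Terms with $t=1$ do not depend on $f'$ and contribute zero to the Rademacher average. Replacing them by averages over the last interval can only increase it. Jensen's inequality now gives

$$\mathbb E\mathcal R_{2m}\le2\,\mathbb E\,D(B),\qquad B\sim\operatorname{Bin}(2m,a),\quad D(k):=k\mathfrak D_k,\quad D(0):=0.$$

The function $D$ is nondecreasing and subadditive, so $D(k)\le(k/N+1)D(N)$. As $2ma\le N$, we get $\mathbb E\mathcal R_{2m}\le4N\mathfrak D_N$. Combining this with (8) and (10) proves (7). ∎

*Proof of Theorem 2.* Part (i) is Theorem 1(i), conditional on the first two groups.

For (ii), enlarge the constant in $\zeta$ so that $\zeta\ge1/N$ and $m\alpha\zeta^2\ge4\Lambda$. We may assume $\zeta\le1$. Call a group *correct at $\theta$* if (7) holds, a high vote implies $\mathsf v(h_\theta)\ge-\zeta$, and a low vote implies $\mathsf v(h_\theta)\le\zeta$. Lemma 4, Chernoff's bound and (2) show that a group is incorrect at a fixed $\theta$ with probability at most $5e^{-\Lambda}$.

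Draw each group's auxiliary randomness in advance for all possible midpoints. Consider the $J$ points that group 2 would visit if it bisected alone. They are independent of group 1. They also contain every actual query, because the algorithm stops at the first disagreement. The same holds with the groups exchanged. Hence both groups are correct at all actual queries except with probability $10Je^{-\Lambda}=\delta/2$.

Work on this event. The initial rule $w_0$ satisfies (7) at $\theta=1$, since $\mathsf c(w_0)\le1$ and $\mathsf v(w_0)=-1$. At termination, $0\le\theta_+-\theta_-\le1/N$. Using $\mathsf v\ge-1$, we obtain

$$\mathsf c(h_+)+\theta_-\mathsf v(h_+)\le2\zeta,\qquad \mathsf v(h_+)\le\zeta.$$

If $\theta_-=0$, set $h=h_+$. Otherwise $h_-$ satisfies (7) at $\theta_-$ and has $\mathsf v(h_-)\ge-\zeta$, so some mixture $h$ of $h_-$ and $h_+$ has $|\mathsf v(h)|\le\zeta$. In both cases,

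$$\mathsf v(h)\le\zeta,\qquad \mathsf c(h)\le3\zeta.$$

Let $\eta$ be the margin in Theorem 1 for $m$ samples, $\kappa=3$, and failure probability $\delta/2$. Then $\eta/\alpha\le K\sqrt{\log(1/(\beta\delta))/N}$. Mix $h$ with $w_0$, giving $w_0$ the weight $\zeta+\eta/\alpha$, which we may assume is at most one. This mixture has $V\le\alpha-\eta$ and $\mathsf c\le4\zeta+\eta/\alpha$.

Subtracting $c(w_0(x),z)$ from all costs leaves M unchanged and bounds the costs by one in absolute value. Theorem 1(ii) with $p=3$ and $B_c=1$ completes the proof. ∎

### B.4 Complexity Bounds

We use four known facts.

**(F1)** If a subset of $[0,1]^k$ has log covering number $H(s)$ in normalized $\ell_2$, its unnormalized Rademacher average is at most $K(ks_0+\sqrt k\int_{s_0}^1\sqrt{H(s)}\,ds)$ for every $s_0\in[0,1]$ (Dudley's bound; Srebro et al., 2010). For a binary class of VC dimension $d\ge1$, it is at most $K\sqrt{kd}$, by the entropy bound of Haussler (1995).

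**(F2)** If $\operatorname{fat}_t\le At^{-q}$ for all $t>0$, then the log covering number of $\mathcal F$ at radius $t$ in $L_2(P)$ is at most $K_qAt^{-q}$ for every finitely supported probability measure $P$ (Rudelson & Vershynin, 2006).

**(F3)** Consider $k$ sums, each of independent centered variables bounded by one in absolute value, and each with variance at most $v$. Their expected maximum is at most $K(\sqrt{v\log k}+\log k)$ (Boucheron et al., 2013, Chapter 2).

**(F4)** If $Z=\sup_f\sum_i u_{f,i}(U_i)$ with independent $U_i$ and $u_{f,i}\in[0,1]$, then $\log\mathbb Ee^Z\le(e-1)\mathbb EZ$ (the self-bounding inequality; Boucheron et al., 2013, Theorem 6.12).

*Proof of Proposition 1.* The first claim is (F1) applied to the subgraphs.

For the second, constants may depend on $q$. Condition on the contexts and write $f_i=f(X_i)$. Choose a dyadic $t_*\le1$ within a factor two of $(A/N)^{1/(q+1)}$, so that $At_*^{-q}\asymp Nt_*$. All sums over $t$ below run over the dyadic numbers in $[t_*,1]$. It suffices to bound $N\mathfrak D_N$ by a constant times

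$$\Sigma:=\sum_t\sqrt{NAt^{1-q}},$$

since summing this geometric series gives the three cases. Note that $Nt_*\lesssim\Sigma$.

*Chaining to scale $t_*$.* By (F2), take nets $\mathcal F_t$ in normalized $\ell_2$ with $\log|\mathcal F_t|\lesssim At^{-q}$, where $\mathcal F_1$ is a singleton. A chaining link $(f,f')$ between scales $t$ and $2t$ has $\|f-f'\|\le3t$. Its increment

$$\sum_i\epsilon_i\big(\mathbf 1\{U_i\le f_i\}-\mathbf 1\{U_i\le f'_i\}\big)$$

has variance $\sum_i|f_i-f_i'|\le3Nt$. By (F3) and $At^{-q}\lesssim Nt$, all links together contribute $O(\Sigma)$. The root has mean zero.

*The remainder.* What is left is at most $\max_{f'\in\mathcal F_{t_*}}Z_{f'}$, where

$$Z_{f'}:=\sup_{f\in\mathcal F:\ \|f-f'\|\le t_*}\#\{i:|U_i-f'_i|\le|f_i-f_i'|\}.$$

By (F4), $\mathbb E\max Z_{f'}\le\log|\mathcal F_{t_*}|+(e-1)\max\mathbb EZ_{f'}$. The first term is $O(Nt_*)$, so fix $f'$.

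Put $\chi_{i,t}=\mathbf 1\{|U_i-f_i'|\le2t\}$ and $u_t(s)=\min\{1,s^2/t^2\}$. Then

$$\mathbf 1\{|U_i-f_i'|\le|f_i-f_i'|\}\le\mathbf 1\{|U_i-f_i'|\le t_*\}+\sum_t\chi_{i,t}\,u_t(f_i-f_i').$$

The first indicators have total mean at most $2Nt_*$. Since $\mathbb E\chi_{i,t}\le4t$, symmetrization bounds the contribution of scale $t$ by

$$4Nt_*^2/t+2\,\mathbb E\sup_f\sum_i\epsilon_i\chi_{i,t}\,u_t(f_i-f_i').$$

The first terms sum to $O(Nt_*)$. For the second, condition on the selected indices, whose expected number is at most $4Nt$. The function $u_t$ is $(2/t)$-Lipschitz. Applying (F2) on the selected contexts, then (F1) and Jensen's inequality, gives a bound of order

$$Nts_0+\sqrt{NAt^{1-q}}\int_{s_0}^1s^{-q/2}\,ds.\tag{11}$$

If $q<2$, take $s_0=0$; these terms sum to $O(\Sigma)$.

If $q\ge2$, put $v=t/t_*$ and $s_0=v^{-1-1/(4q)}$. The integral is at most $4s_0^{3/4-q/2}$, so (11) is at most a constant times $Nt_*(v^{-1/(4q)}+v^{-1/8})$. These terms sum to $O(Nt_*)$. ∎

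### B.5 Lower Bounds

*Proof of Theorem 3.* Take $\Omega=[0,1]$, $w^{\rm pre}\equiv0$ and $w_0\equiv1$. For $z_1\in[0,1]$ and $0\le z_2\le z_3\le1/2$, let

$$g(w,z)=z_1-w,\qquad c(w,z)=\min\{(w-z_2)_+,\,z_3-z_2\}+(w-1/2)_+ .$$

Both assumptions hold with $L=1$. Fix a procedure achieving excess $\varepsilon$ in the definition of $\mathcal E(\mathcal F)$. We bound $\varepsilon$ below by each term separately.

*Confidence term.* Use one context $x$ at which $f(x)\le1/2$, with $z_2=z_3=0$. Let $z_1$ be Bernoulli with mean $\alpha$ under $P_0$ and mean $\alpha(1+\gamma)$ under $P_1$, where $0<\gamma\le1$. Under $P_0$ we have $C^*_{\mathcal F}=0$.

Let $E$ be the event that the returned rule plays $w=1$ with probability at least $\gamma/2$. Feasibility under $P_1$ requires $E$, and on $E$ the cost is at least $\gamma/4$. Thus $\varepsilon<\gamma/4$ would imply $P_1^n(E)\ge1-\beta$ and $P_0^n(E)\le\delta$.

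Both relative entropies between $P_0^n$ and $P_1^n$ are at most $2N\gamma^2$. Data processing and $\beta,\delta\le1/6$ would then give

$$2N\gamma^2\ge\max\{\operatorname{kl}(1-\beta\|\delta),\operatorname{kl}(1-\delta\|\beta)\}\ge\tfrac15\log(1/(\beta\delta)).$$

This fails for $\gamma=\min\{1,\frac14\sqrt{\log(1/(\beta\delta))/N}\}$, so $\varepsilon\ge\gamma/4$ for that choice.

A deterministic rule is feasible under $P_1$ only if it plays $w=1$. Letting $\gamma\downarrow0$, a procedure returning deterministic rules has excess $1/2$ under $P_0$ with probability at least $1-\beta>\delta$. This proves the last assertion of the theorem.

*Complexity term.* Scales with $\operatorname{fat}_t^-\le1$ are covered by the confidence term. Otherwise take $2b$ points shattered as in the definition of $\operatorname{fat}^-_t$, with witnesses $r_i$. Then $0\le r_i-t<r_i+t\le1/2$. Put

$$\tau=4t\alpha,\qquad \gamma=\min\Big\{\tfrac13,\tfrac1{20}\sqrt{b/(Nt)}\Big\},\qquad \alpha_0=\alpha-\tfrac12\tau(1-\gamma).$$

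For signs satisfying $s_{2j}=-s_{2j-1}$, define $P_s$ as follows. The context is uniform on the $2b$ points. At $x_i$, set $(z_2,z_3)=(r_i-t,r_i+t)$. Let $z_1$ equal $1$ with probability $\alpha_0$, equal $r_i+t$ with probability $\tau(1+\gamma s_i)$, and equal $0$ with the remaining probability, which is at least $1/2$.

The shattering function $f_s$ has $V(f_s)=\alpha$. With $\mu=1/(2\alpha)$, the conditional value of $C+\mu V$ at $x_i$ is at least

$$\mu\alpha_0+2t(1+\gamma s_i)\quad\text{if }w<r_i+t,\qquad \mu\alpha_0+2t\quad\text{otherwise}.$$

For $w=1$ this uses $\mu\alpha_0\le1/2$. The function $f_s$ attains the smaller of these two values at every point.

Let $\pi_i$ be the probability that the returned rule plays $w<r_i+t$ at $x_i$, and set

$$D=\frac1{2b}\sum_i\big|\pi_i-\mathbf 1\{s_i=-1\}\big|\in[0,1].$$

Every feasible output satisfies $C-C^*_{\mathcal F}\ge C-C(f_s)\ge2t\gamma D$.

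Flipping one pair of signs changes the conditional law on contexts of total mass $1/b$. There the conditional $\chi^2$-divergence is at most

$$4\tau^2\gamma^2\Big(\frac1{\tau(1-\gamma)}+2\Big)\le8\tau\gamma^2 .$$

The two sample laws thus have relative entropy at most $32Nt\gamma^2/b$. By Pinsker's inequality, their total variation distance is at most $1/5$.

Averaging over the signs gives $\mathbb ED\ge2/5$. Hence some $P_s$ has $\mathbb P(D>1/20)>1/3\ge\beta+\delta$. This event intersects the event on which both guarantees hold, so $\varepsilon\ge t\gamma/10$. Take $b=\lfloor\operatorname{fat}^-_t/2\rfloor$, or $b$ arbitrarily large if the dimension is infinite. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 2, Proposition 1 and the trivial bound $\mathcal E(\mathcal F)\le1$. The iterated logarithm is absorbed by $N^{-1/(q+1)}$ in (a), and by the hypothesis on $d+H$ in (b). For the lower bounds, apply Theorem 3 with $t=N^{-1/(q+1)}/A$ in (a) and with $t=1/8$ in (b). ∎
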